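\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gap}{\mathrm{Gap}}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The S-lemma with more constraints than variables]{The S-lemma for scalar QCQP with more constraints than variables: exact error and computational optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quadratically constrained quadratic programs whose Hessians are multiples of the identity satisfy the S-lemma when the number $m$ of constraints is at most the number $n$ of variables. We determine what can be decided in polynomial time when $m>n$. The worst-case relative backward error of the S-procedure is exactly the cosine $\kappa$ of the least radius with which $m+1$ equal caps cover the $n$-sphere. Our main result is that no polynomial-time test has error $(1-\eta)\kappa$, for any fixed $\eta>0$. For polynomially bounded $m$, this holds under $\mathrm{P}\ne\mathrm{NP}$ if $m-n\ge n^{\Omega(1)}$, and under the exponential time hypothesis as soon as $m-n\to\infty$. For quadratic matrix programs of order $n$, the same threshold appears already at $m=n+1$, where exact solution becomes NP-hard. A rounding algorithm matches the threshold when $m-n=o(n)$.
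\end{abstract}
\maketitle

\section{Introduction}

This paper determines how accurately a scalar quadratic program can be solved in polynomial time once it has too many constraints for the S-lemma.

Consider the problem
\begin{equation}\tag{S-QCQP}\label{S}
\begin{split}
&\text{Minimize}_{x\in\R^n}\ \ J(x):=a_J\|x\|^2+2b_J^Tx+c_J\\
&\text{s.t.}\ \ f_i(x):=a_i\|x\|^2+2b_i^Tx+c_i\le0,\quad i=1,\dots,m.
\end{split}
\end{equation}
The numbers $a_J,a_i$ have arbitrary signs, so the constraints describe balls, complements of balls and half-spaces. Following Bednarczuk and Bruccola \cite{BB}, we call such functions and problems \emph{scalar}. Put $f_0:=J-t$. The level $t$ can be reached if and only if the \emph{system} $F=(f_0,\dots,f_m)$ is \emph{feasible}, meaning that all $f_i$ are nonpositive at some point. Members of a system are always assumed not to vanish identically.

We also consider \emph{block systems of order $n$}, which come from the quadratic matrix programs of Beck \cite{BeckQMP}. The variable is a matrix $X\in\R^{p\times n}$, with $p$ arbitrary, and
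\begin{equation}\label{block}
f_i(X)=\tr(X^TA_iX)+2\tr(B_i^TX)+c_i,\qquad i=0,\dots,m,
\end{equation}
with $A_i$ symmetric. Scalar systems are the case $p=1$.

The S-procedure, which is the dual of the usual semidefinite (SDP) relaxation, looks for a \emph{certificate}
\begin{equation}\tag{C}\label{C}
\gamma\in\R^{m+1}_+\setminus\{0\},\qquad \sum_{i=0}^m\gamma_if_i\ge0\ \text{ everywhere}.
\end{equation}
It is shown in \cite{BB} that a scalar system with $m+1<n$ has either a certificate or a point where all $f_i$ are negative. Exactness of the relaxation is known for all $m\le n$, also for block systems \cite{BeckQMP,BeckJOTA,WK1,WK2}. For $m>n$ it fails. We ask how large the failure is, and whether any efficient method does better.

We measure accuracy by the normwise relative backward error. For a quadratic function $f(x)=x^TAx+2b^Tx+c$, let $\|f\|$ be the spectral norm of $\left(\begin{smallmatrix}A&b\\b^T&c\end{smallmatrix}\right)$. Set
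\[
\beta_F(x):=\max_{0\le i\le m}\frac{f_i(x)}{\|f_i\|(1+\|x\|^2)},\qquad \beta(F):=\inf_x\beta_F(x).
\]
For $\varepsilon\ge0$ we have $\beta_F(x)\le\varepsilon$ if and only if there are quadratic functions $g_i$ with $\|g_i-f_i\|\le\varepsilon\|f_i\|$ and $g_i(x)\le0$. One can take $g_i=f_i-\varepsilon\|f_i\|(1+\|\cdot\|^2)$, which preserves the scalar or block form.

\begin{definition}
In the problem $\Gap(\varepsilon)$ the input is a system $F$ with rational coefficients. The answer must be \emph{yes} if $F$ is feasible and \emph{no} if $\beta(F)>\varepsilon$. Otherwise either answer is allowed.
\end{definition}

The critical accuracy turns out to be a covering constant. For a finite family $U$ in the closed unit ball of $\R^d$, let
\[
\cm(U):=\min_{\|y\|=1}\max_{u\in U}\ip uy,\qquad \kappa(d,k):=\max\{\cm(U): |U|=d+k\}.
\]
Repetitions in $U$ are allowed. For $k\ge1$, $\arccos\kappa(d,k)$ is the least radius with which $d+k$ equal caps cover the unit sphere of $\R^d$. For $k\le0$ we have $\kappa(d,k)=0$.

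We let the number of constraints grow with $n$ as follows.

\begin{assumption}\label{growth}
$m=n+k(n)$, where $k(n)$ is a positive integer, nondecreasing in $n$, computable in time polynomial in $n$, and at most $(n+1)^C$ for a constant $C$.
\end{assumption}

Our main result is the following. ETH denotes the exponential time hypothesis for 3-SAT.

\begin{theorem}\label{main}
Let Assumption \ref{growth} hold, put $\kappa_n:=\kappa(n+1,k(n))$, and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] For scalar systems, the S-procedure solves $\Gap(\kappa_n)$ in polynomial time. If $k$ is bounded, then $\Gap(0)$ can be solved in polynomial time by enumeration.
\item[(ii)] For scalar systems, $\Gap((1-\eta)\kappa_n)$ is NP-hard if $k(n)\ge n^{\Omega(1)}$. Under ETH it has no polynomial-time algorithm whenever $k$ is unbounded.
\item[(iii)] For block systems of order $n$ with $k(n)\le n+1$, $\Gap((1+\eta)\kappa_n)$ can be solved in polynomial time. Under ETH, $\Gap((1-\eta)\kappa_n)$ cannot, even for $k\equiv1$. Exact feasibility is NP-hard for $k\equiv1$.
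\end{enumerate}
\end{theorem}

Thus, under ETH, the worst-case accuracy of the S-procedure can be improved by a constant factor in only one of these cases: scalar problems with $m-n$ bounded. Writing $k=m-n$, the threshold satisfies
\begin{equation}\label{values}
\kappa_n=\begin{cases}
\sqrt k/(n+1)&\text{if $k$ divides $n+1$},\\
(1+o(1))\sqrt k/n&\text{if } k=o(n),\\
(1+o(1))\sqrt{2\ln(m/n)/n}&\text{if } m/n\to\infty.
\end{cases}
\end{equation}
Theorem \ref{main} also covers the intermediate range, where we have no formula for $\kappa_n$.

Let us compare this with earlier work. The papers \cite{BB,BeckBall,BeckQMP,BeckJOTA,WK1,WK2} give conditions for exactness. For optimization over an intersection of balls, Xia, Yang and Wang \cite{XYW} prove NP-hardness, an approximation bound, and polynomial solvability for fixed $m-n$. The second sentence of (i) is a version of their last result; see also \cite{BM}. Problems with a fixed number of quadratic constraints, one of them ellipsoidal, are tractable \cite{Bien}. In particular, one constraint beyond the classical S-lemma causes no hardness, in contrast with (iii).

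The approximate S-lemma of Ben-Tal, Nemirovski and Roos \cite{BNR} concerns concentric ellipsoids and loses a logarithmic factor. Rounding bounds for the maximin dispersion problem are given in \cite{HLTW,WX}. We are not aware of an earlier matching complexity lower bound for \eqref{S} or for quadratic matrix programs. The model for such a statement is Raghavendra's theorem \cite{Rag} that, under the unique games conjecture, an SDP is optimal for every constraint satisfaction problem. That conjecture is not needed here. Our reductions rest on the hardness of norm maximization over polytopes \cite{Bri}, in the form suggested by the collision value of Dinur and Steurer \cite{DS}, and on the hardness of the $2\to4$ norm \cite{BBHKSZ,HM}.

The constants $\kappa(d,k)$ were studied by B\"or\"oczky and Wintsche \cite{BW}. Tikhomirov \cite{Tik} found their order $\sqrt k/d$ for $k\le d$, and Ivanov \cite{Iva} recently proved $\kappa(d,d)=1/\sqrt d$. For $k\gg d$ see \cite{Glu,BW,JM}. Here these constants are a tool, and we prove the estimates we need in algorithmic form.

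Section \ref{sec:prel} fixes notation and states the results that we quote. Section \ref{sec:S} proves an S-lemma with sharp error $\kappa$ and Theorem \ref{main}(i). Section \ref{sec:round} rounds the relaxation and constructs nearly optimal coverings in polynomial time. Parts (ii) and (iii) of Theorem \ref{main} are proved in Sections \ref{sec:hard} and \ref{sec:block}.

\section{Preliminaries}\label{sec:prel}

Vectors carry the Euclidean norm and matrix variables the Frobenius norm. The closed unit ball is $\mathbb B$. For a system of $m+1$ functions of order $n$ we write
\[
d:=n+1,\qquad k:=m-n,\qquad\text{so that } m+1=d+k.
\]
Note that $\|f\|=\sup_x|f(x)|/(1+\|x\|^2)$ for every quadratic function $f$.

Let $Y(x):=(2x,\|x\|^2-1)\in\R^d$. Then $\|Y(x)\|=1+\|x\|^2$, and the inverse stereographic projection $y(x):=Y(x)/(1+\|x\|^2)$ maps $\R^n$ onto the unit sphere minus the pole $e_d$. A scalar function $f(x)=a\|x\|^2+2b^Tx+c$ can be written as
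\begin{equation}\label{dict}
f(x)=(1+\|x\|^2)\,\ell(y(x)),\qquad \ell(y)=\alpha+\ip vy,
\end{equation}
where $\alpha=\frac{a+c}2$ and $v=(b,\frac{a-c}2)$. This is a bijection between scalar functions on $\R^n$ and affine functions on $\R^d$. It preserves rationality, and $\|f\|=|\alpha|+\|v\|=:\|\ell\|$. For a scalar system we therefore have
\begin{equation}\label{betasphere}
\beta(F)=\min_{\|y\|=1}\max_i\ \ell_i(y)/\|\ell_i\|.
\end{equation}

The \emph{excess} of a family $U$ in the unit ball of $\R^d$ is $|U|-d$. If $\cm(U)>0$, put
\[
\rho(U):=\cm(U)^{-2}=\max\{\|z\|^2:\ip uz\le1\ \text{for all }u\in U\}.
\]
When families are placed in mutually orthogonal subspaces, their dimensions, excesses and values of $\rho$ add. The unit vertices of a regular simplex in $\R^D$ have excess $1$ and $\rho=D^2$. In particular $\kappa(d,k)\ge1/d$ for $k\ge1$. If $1\le k\le d$ and $r$ is the remainder of $d$ modulo $k$, then $k$ orthogonal regular simplices of nearly equal dimensions give excess $k$ and
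\begin{equation}\label{simplices}
\rho=\frac{d^2}k+\frac{r(k-r)}k\le\frac{d^2}k+\frac k4.
\end{equation}

We use two classical facts.

\begin{theorem}\label{classical}
\begin{enumerate}
\item[(a)] \textup{(\v Sid\'ak \cite{Sid})} If $g_1,\dots,g_N$ are centered and jointly Gaussian, then $\Pr(\max_i|g_i|\le t)\ge\prod_i\Pr(|g_i|\le t)$.
\item[(b)] \textup{(Rogers \cite{Rog}; see also \cite{BW})} For fixed $s\in(0,1)$ and $D\to\infty$, there are families $V$ of unit vectors in $\R^D$ with $\cm(V)\ge s$ and $\ln|V|\le-\frac D2\ln(1-s^2)+o(D)$.
\end{enumerate}
\end{theorem}

A \emph{projection game} consists of a bipartite multigraph $(L,R,E)$ without isolated vertices, a finite set $\Sigma$ of labels, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(u,v)\in L\times R$ if $\pi_e$ sends the label of $u$ to the label of $v$. The value $\val$ of the game is the largest fraction of edges that a labeling satisfies.

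\begin{theorem}\label{games}
Fix $\sigma\in(0,1)$, and consider the task of distinguishing projection games with $\val=1$ from those with $\val\le\sigma$.
\begin{enumerate}
\item[(a)] \textup{(\cite{ALMSS,Raz})} The task is NP-hard.
\item[(b)] \textup{(\cite{GLRSW,Rao})} Under ETH it cannot be done in time $g(|L|)(|E||\Sigma|)^{O(1)}$ for any computable function $g$.
\end{enumerate}
\end{theorem}

Part (b) is a standard form of parameterized inapproximability. In \cite{GLRSW} the statement is proved, with some constant gap $\sigma_0>0$, for binary constraint satisfaction problems parameterized by the size of the constraint graph. The game between constraints and variables then has value $1$ or at most $1-\sigma_0/2$. By \cite{Rao}, a number of parallel repetitions independent of $\Sigma$ brings the second value below $\sigma$.

\begin{theorem}[{\cite[Theorem 2.5]{BBHKSZ}, based on \cite{HM}}]\label{twofour}
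Under ETH, no polynomial-time algorithm approximates the norm $\|A\|_{2\to4}:=\max_{\|z\|=1}\|Az\|_4$ of a real matrix within any constant factor.
\end{theorem}

\section{A generalized S-lemma for (S-QCQP) with any number of constraints}\label{sec:S}

By \eqref{dict}, a scalar system is a system of linear inequalities on a sphere, and its convex relaxation replaces the sphere by the ball. The next lemma gives the cost of returning to the sphere.

\begin{lemma}\label{tosphere}
Let $u_1,\dots,u_{d+k}$ and $y_0$ lie in the unit ball of $\R^d$. There is a unit vector $y$ with $\ip{u_i}{y-y_0}\le\kappa(d,k)$ for all $i$.
\end{lemma}

\begin{proof}
If $k\le0$, choose $z\ne0$ orthogonal to all the $u_i$ but the last, with the sign that makes the last inner product nonpositive. The ray $y_0+\R_+z$ meets the sphere. This is essentially the argument of \cite{BB}.

Let $k\ge1$ and $\kappa:=\kappa(d,k)$. Suppose that $Q:=\{y:\ip{u_i}{y-y_0}\le\kappa\ \forall i\}$ misses the sphere. Then $Q$ is a polytope in the open unit ball. It contains $y_0+\kappa\mathbb B$, so $\kappa<1$ and $\|y_0\|<1$.

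Write $y=(y_1,\bar y)\in\R\times\R^{d-1}$ and rotate so that $y_0=(t,0)$ with $0\le t<1$. By continuity there is $p\in[0,1)$ with $t=p(1-\kappa^2)/(1-\kappa^2p^2)$. The projective map
\[
\Psi(y):=\frac{(y_1-p,\ \sqrt{1-p^2}\,\bar y)}{1-py_1}
\quad\text{satisfies}\quad
1-\|\Psi(y)\|^2=\frac{(1-p^2)(1-\|y\|^2)}{(1-py_1)^2}.
\]
It is a bijection of the open unit ball, whose inverse is obtained by changing the sign of $p$. Completing the square shows that $\|\Psi(y)\|\le\kappa$ is equivalent to
\[
\frac{(y_1-t)^2}{\lambda^2}+\frac{\|\bar y\|^2}{\lambda}\le\kappa^2,\qquad \lambda:=\frac{1-p^2}{1-\kappa^2p^2}\le1.
\]
This ellipsoid lies in $y_0+\kappa\mathbb B\subset Q$. Hence $\Psi(Q)$ is a polytope with at most $d+k$ facets that contains $\kappa\mathbb B$. It can be written as $\{z:\ip wz\le\kappa\ \forall w\in W\}$, where $W$ consists of $d+k$ vectors in $\mathbb B$. Since $\Psi(Q)$ misses the sphere, $\cm(W)>\kappa$. This contradicts the definition of $\kappa$.
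\end{proof}

\begin{theorem}\label{Slemma}
Let $F=(f_0,\dots,f_m)$ be a scalar system on $\R^n$. At least one of the following statements holds:
\begin{enumerate}
\item[(i)] there is $x\in\R^n$ with $\beta_F(x)<\kappa(n+1,m-n)$;
\item[(ii)] there is a certificate \eqref{C}.
\end{enumerate}
For every $m>n$, the constant in \textup{(i)} cannot be decreased.
\end{theorem}

\begin{proof}
Suppose (ii) fails. Then the convex set $\{(\ell_i(y))_i:y\in\mathbb B\}$ meets the open negative orthant, because a separating hyperplane would give a certificate. Take $y_0\in\mathbb B$ with all $\ell_i(y_0)<0$. Apply Lemma \ref{tosphere} with $u_i=v_i/\|\ell_i\|$, where $v_i$ is the linear part of $\ell_i$. We obtain a unit vector $y$ with $\ell_i(y)<\kappa(d,k)\|\ell_i\|$ for all $i$. The inequalities are strict, so we may assume $y\ne e_d$. Then $y=y(x)$ for some $x$, and (i) holds.

For sharpness, take unit vectors $u_0,\dots,u_m$ attaining $\kappa:=\kappa(d,k)$, and put $\ell_i(y)=\ip{u_i}y-\delta$ with $\delta>0$. An affine function that is nonnegative on the sphere is nonnegative at $0$, so there is no certificate. By \eqref{betasphere}, $\beta(F)=(\kappa-\delta)/(1+\delta)$. Let $\delta\to0$.
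\end{proof}

\begin{remark}
For $m\le n$ this is the exact S-lemma. For general $m$, suppose that \eqref{S} is strictly feasible and that $t$ exceeds its Lagrangian bound. Then $(J-t,f_1,\dots,f_m)$ has no certificate, so the level $t$ can be reached after a relative perturbation of the data by at most $\kappa(n+1,m-n)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $P_F:=\{y\in\R^d:\ell_i(y)\le0\ \forall i\}$, and answer yes if and only if
\begin{equation}\label{test}
P_F\cap\mathbb B\ne\emptyset.
\end{equation}
This is a convex quadratic program, which can be solved exactly in polynomial time \cite{KTK}. By separation, \eqref{test} fails exactly when some certificate \eqref{C} has a positive definite coefficient matrix, so the test is the S-procedure. A feasible system satisfies \eqref{test}. Conversely, \eqref{test} implies $\beta(F)\le\kappa_n$ by Lemma \ref{tosphere} and \eqref{betasphere}.

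By \eqref{betasphere}, $\beta(F)\le0$ if and only if $P_F$ meets the sphere. This happens if and only if \eqref{test} holds and $P_F$ is unbounded or has a vertex of norm at least $1$. There are at most $\binom{d+k}k$ candidates for a vertex, which is polynomial for bounded $k$.
\end{proof}

\section{Rounding the relaxation and constructing coverings}\label{sec:round}

\subsection{A linear program with random costs}

The next proof conditions on the optimal basis and uses the lack of memory of the exponential distribution. This device is due to Dyer, Frieze and McDiarmid \cite{DFM}. We apply it to second moments.

\begin{lemma}\label{randomLP}
Let $k\ge1$, let $u_1,\dots,u_{d+k}$ and $y_0$ lie in the unit ball of $\R^d$, and suppose that $P:=\{z:\ip{u_i}z\le1\ \forall i\}$ is bounded. Let $\omega_i$ be independent exponential variables of mean $1$, and let $z$ maximize $\ip\xi\cdot$ over $P$, where $\xi:=\sum_i(\omega_i-1)u_i$. Then, for every $\varepsilon>0$,
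\[
\Pr\big(\|y_0+\varepsilon z\|>1\big)\ge1-\frac{\sqrt k}{\varepsilon d}.
\]
\end{lemma}

\begin{proof}
Triangulate the normal cone at each vertex of $P$ using its generators $u_i$. We obtain $d$-element index sets $I$ whose simplicial cones $\operatorname{cone}\{u_i:i\in I\}$ cover $\R^d$ and have disjoint interiors. The vector $\xi$ has a density, so almost surely it lies in the interior of exactly one cone. Let $\mathbf I$ be the corresponding index set. Then $\ip{u_i}z=1$ for $i\in\mathbf I$.

For a fixed $I$, expansion in the basis $(u_i)_{i\in I}$ gives
\begin{equation}\label{theta}
\xi=\sum_{i\in I}(\omega_i-\theta_i^I)u_i,
\end{equation}
where each $\theta^I_i$ is an affine function of $(\omega_j)_{j\notin I}$. The event $\mathbf I=I$ says that $\omega_i>\theta^I_i$ for all $i\in I$. Condition on this event and on $(\omega_j)_{j\notin I}$. The coefficients in \eqref{theta} are then independent, and the $i$-th one is $\max\{0,-\theta_i^I\}$ plus an exponential variable of mean $1$. Each has mean at least $1$ and variance exactly $1$.

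Let $g:=\E[\xi\mid\mathbf I,(\omega_j)_{j\notin\mathbf I}]$. It follows that $\ip gz\ge d$ and $\E\|\xi-g\|^2=\E\sum_{i\in\mathbf I}\|u_i\|^2$. Since $\E\xi=0$ and $\E\|\xi\|^2=\sum_i\|u_i\|^2$, we get
\[
\E g=0,\qquad \E\|g\|^2=\E\sum_{i\notin\mathbf I}\|u_i\|^2\le k.
\]
Put $T:=\varepsilon d+\ip g{y_0}-\|g\|$. Then $T\le\varepsilon d$ and $\E T\ge\varepsilon d-\sqrt k$, so $\Pr(T>0)\ge1-\sqrt k/(\varepsilon d)$. If $T>0$, then $\ip g{y_0+\varepsilon z}>\|g\|$, and hence $\|y_0+\varepsilon z\|>1$.
\end{proof}

\begin{lemma}\label{upper}
For $d,k\ge1$ and $0<\eta\le\frac12$,
\[
\textup{(a)}\ \ \kappa(d,k)\le\frac{\sqrt k}d,\qquad
\textup{(b)}\ \ \kappa(d,k)^2\le\frac2{(1-\eta)^2d}\,\ln\frac{2(d+k)}{\eta^2d}.
\]
\end{lemma}

For $k=d$, part (a) is Ivanov's theorem \cite{Iva}. Part (b) follows Gluskin's argument \cite{Glu}.

\begin{proof}
Let $U$ attain $\kappa(d,k)$. For every $\varepsilon>\sqrt k/d$, Lemma \ref{randomLP} with $y_0=0$ gives $\rho(U)>\varepsilon^{-2}$. This proves (a).

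For (b), let $G$ be a standard Gaussian vector in $\R^d$. Define $t>0$ by $e^{-t^2/2}=q:=\eta^2d/(2(d+k))$. By Theorem \ref{classical}(a), the probability that $|\ip uG|\le t$ for all $u\in U$ is at least $(1-q)^{d+k}>e^{-\eta^2d}$. The Chernoff bound gives
\[
\Pr\big(\|G\|\le(1-\eta)\sqrt d\big)\le\exp\big(d(\ln(1-\eta)+\eta-\eta^2/2)\big)\le e^{-\eta^2d}.
\]
Some outcome lies in the first event and not in the second. Hence $\cm(U)\le t/((1-\eta)\sqrt d)$.
\end{proof}

\begin{corollary}\label{algorithm}
There is a randomized algorithm with the following property. Given a rational scalar system with $m>n$ and a rational $\eta\in(0,1)$, it either proves the system infeasible or, with probability at least $1/2$, returns a rational $x$ with
\[
\beta_F(x)\le(1+\eta)\frac{\sqrt{m-n}}{n+1}.
\]
Its running time is polynomial in the input size and $1/\eta$.
\end{corollary}

\begin{proof}
If \eqref{test} fails, the system is infeasible. Otherwise compute a rational $y_0\in P_F\cap\mathbb B$. Choose rational numbers $h_i$ and $\varepsilon$ with
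\[
\|\ell_i\|\le h_i\le(1+\eta)\|\ell_i\|,\qquad 1+\eta\le\varepsilon d/\sqrt k\le1+2\eta,
\]
and put $u_i:=v_i/h_i$. If the polyhedron $P$ of Lemma \ref{randomLP} is unbounded, a recession direction gives $z\in P$ with $\|y_0+\varepsilon z\|>1$. Otherwise each random linear program gives such a $z$ with probability at least $\eta/2$, and we make $O(1/\eta)$ trials.

The segment from $y_0$ to $y_0+\varepsilon z$ contains a unit vector $y$, and $\ell_i(y)\le\varepsilon h_i$. Compute a rational $x$ with $\|y(x)-y\|\le\eta\varepsilon$. Since $\ell_i/\|\ell_i\|$ is $1$-Lipschitz, $\beta_F(x)\le(1+2\eta)^2\sqrt k/d$. Run the procedure with $\eta/8$ in place of $\eta$.

Finite precision suffices. In \eqref{theta} there are at most $d2^{d+k}$ functions $\theta^I_i$, with coefficients of polynomial bit size, and each $\omega_i-\theta^I_i$ has density at most $1$. Thus sampling the $\omega_i$ with polynomially many bits changes $\mathbf I$ with probability at most $\eta/4$.
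\end{proof}

\subsection{Nearly optimal coverings in polynomial time}

The reduction in Section \ref{sec:hard} needs an almost optimal covering that leaves some dimensions and some vectors unused. Such a covering can be produced without knowing $\kappa(d,k)$.

\begin{lemma}\label{construct}
Fix $\eta\in(0,1)$ and $C\ge1$. There are constants $\delta>0$ and $k_0$, and an algorithm, with the following property. Given integers with $k_0\le k\le d^C$ and $d/2\le d'\le d$, the algorithm outputs, in time polynomial in $d$, a family $U$ of rational vectors in the unit ball of $\R^{d'}$ such that
\[
|U|\le d'+(1-\delta)k,\qquad \cm(U)\ge(1-\eta)\kappa(d,k).
\]
\end{lemma}

\begin{proof}
We may assume that $1/\eta$ is a large integer. Put $\alpha:=k/d$ and $\rho^*:=\kappa(d,k)^{-2}$. Below, $O(\eta)$ hides absolute constants. We construct $U$ with excess at most $(1-\delta)k$ and
\begin{equation}\label{goal}
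\rho(U)\le(1+O(\eta))\rho^*,
\end{equation}
whose vectors can be approximated in polynomial time. Replacing them by rational points of the ball within distance $\eta/d$ lowers $\cm(U)$ by at most $\eta/d\le\eta\kappa(d,k)$. Rescaling $\eta$ then proves the lemma.

We choose a constant $A$ in Case 1, then $\delta$ in Case 2, and finally a large $k_0$. Since $k\le d^C$, this makes $d$ large as well.

\smallskip
\emph{Case 1: $\alpha\ge A$.} Apply Theorem \ref{classical}(b) with $s^2=\eta$ and a large fixed $D\ge4$. After rational approximation we have a fixed family $V$ in the unit ball of $\R^D$ with
\[
\cm(V)^2\ge(1-\eta)\eta,\qquad \ln M\le(1+2\eta)\eta D/2,\quad\text{where } M:=2^{1/\eta}|V|.
\]
Let $T$ be the largest integer with $M^T\le\alpha$. For large $A$ we have $T\ln M\ge(1-\eta)\ln\alpha$. Let $V_T\subset\R^{DT}$ consist of all vectors
\[
\big(\sqrt{z_1\eta/T}\,v_1,\dots,\sqrt{z_T\eta/T}\,v_T\big),
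\]
where $v_j\in V$ and the $z_j$ are positive integers with sum at most $T/\eta$. These vectors lie in the unit ball, and $|V_T|\le2^{T/\eta}|V|^T\le\alpha$.

For a unit vector $(y_1,\dots,y_T)\in(\R^D)^T$, the choice $z_j=\lfloor(1-\eta)\|y_j\|^2T/\eta\rfloor+1$ is admissible. It shows that $\cm(V_T)\ge\sqrt{1-\eta}\,\cm(V)$. Therefore
\[
\frac{\rho(V_T)}{DT}\le\frac{1+O(\eta)}{\eta DT}\le\frac{1+O(\eta)}{2\ln\alpha}.
\]
Let $U$ consist of $\lfloor d'/(DT)\rfloor$ orthogonal copies of $V_T$, together with $\pm e_j$ for each remaining coordinate. Since $4\le DT=O(\log d)$, the excess is at most $\alpha d/(DT)+DT\le k/2$, and
\begin{equation}\label{manycaps}
\rho(U)\le(1+O(\eta))\frac d{2\ln\alpha}.
\end{equation}
For large $A$, Lemma \ref{upper}(b) gives $\rho^*\ge(1-O(\eta))d/(2\ln\alpha)$. This proves \eqref{goal}.

\smallskip
\emph{Case 2: $\eta\le\alpha\le A$.} For $a>0$, let $\varphi(a)$ be the infimum of $\rho(V)/D$ over all dimensions $D$ and all families $V$ in the unit ball of $\R^D$ with $\cm(V)>0$ and excess at most $aD$. The function $\varphi$ is finite and nonincreasing. Lemma \ref{upper}(a) gives $\varphi(a)\ge1/a$, and by definition $\rho^*\ge\varphi(\alpha)d$.

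Given families in dimensions $D_1$ and $D_2$, take $D_2$ orthogonal copies of the first and $D_1$ of the second. This shows that $\varphi$ is midpoint convex. Being monotone, it is therefore continuous. Choose a rational $\delta\in(0,\eta)$ such that
\[
\varphi((1-3\delta)a)\le(1+\eta)\varphi(a)\qquad\text{for all }a\in[\eta,A].
\]
Choose finitely many rationals $b>0$ so that every interval $[(1-3\delta)a,(1-2\delta)a]$ with $a\in[\eta,A]$ contains one. For each $b$, fix a rational family $V_b$ in some dimension $D_b$, with excess at most $bD_b$ and $\rho(V_b)\le(1+\eta)\varphi(b)D_b$. This finite list depends only on $\eta$ and is part of the algorithm.

Pick $b\in[(1-3\delta)\alpha,(1-2\delta)\alpha]$. Fill $\R^{d'}$ with orthogonal copies of $V_b$, and use $\pm e_j$ in the fewer than $D_b$ remaining coordinates. The excess is at most $bd+D_b\le(1-\delta)k$. Moreover $\rho(U)\le(1+\eta)^2\rho^*+D_b$. Since $\rho^*\ge d/A$, we obtain \eqref{goal}.

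\smallskip
\emph{Case 3: $\alpha\le\eta$.} Use $k':=\lfloor(1-\delta)k\rfloor$ orthogonal regular simplices of nearly equal dimensions in $\R^{d'}$. By \eqref{simplices} and Lemma \ref{upper}(a),
\[
\rho(U)\le\frac{d^2}{k'}+\frac k4\le(1+O(\eta))\frac{d^2}k\le(1+O(\eta))\rho^*.\qedhere
\]
\end{proof}

\begin{remark}
The first two lines of \eqref{values} follow from \eqref{simplices} and Lemma \ref{upper}(a). The third follows from Lemma \ref{upper}(b) and \eqref{manycaps} with $d'=d$.
\end{remark}

\section{Optimality of the S-procedure for (S-QCQP)}\label{sec:hard}

The reduction splits the coordinates of the sphere into two groups. A small group carries a polytope that either reaches the sphere or stays near the origin, according to the value of a game. The large group is constrained by a nearly optimal covering. If the polytope stays near the origin, the large group must carry almost all the norm, and this costs almost the full error $\kappa_n$.

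The number of inequalities in the small group must exceed its dimension by an amount that does not depend on the number of labels. This is what allows $k(n)$ to grow arbitrarily slowly.

\begin{lemma}\label{gadget}
Let $0<\eta<1$. Given a projection game and an integer $S\ge\max\{|E||\Sigma|,\eta^{-2}\}$, one can construct, in time polynomial in $S$, a dimension $D\le2S$ and $D+|L|+1$ nonzero rational affine functions $\ell_i$ on $\R^D$ with the following properties.
\begin{enumerate}
\item[(a)] If $\val=1$, then all $\ell_i$ are nonpositive at some unit vector.
\item[(b)] If $\val\le\eta^2$, $0\le\varepsilon\le S^{-5}/30$, and $\ell_i(y)\le\varepsilon\|\ell_i\|$ for all $i$, then $\|y\|\le4\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the set of $s\in\R^{L\times\Sigma}_+$ with $\sum_as_{u,a}\le1$ for every $u\in L$. For $v\in R$, choose a rational $\lambda_v>0$ with $1\le\lambda_v^2|E|\deg v\le4$. Define a linear map $G:\R^{L\times\Sigma}\to\R^{R\times\Sigma}$ by
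\[
(Gs)_{v,b}:=\lambda_v\,\mu_{v,b}(s),\qquad \mu_{v,b}(s):=\sum_{e=(u,v)}\ \sum_{a:\,\pi_e(a)=b}s_{u,a}.
\]
Both spaces have dimension at most $S$, and the entries of $G$ lie in $[0,2]$.

If $s$ is the indicator of the left labels in a labeling that satisfies every edge, then
\begin{equation}\label{yes}
\|Gs\|^2=\sum_v\lambda_v^2(\deg v)^2\ge1.
\end{equation}
For arbitrary $s\in\Pi$, let $b(v)$ maximize $\mu_{v,b}(s)$. Since $\sum_b\mu_{v,b}(s)\le\deg v$,
\begin{equation}\label{no}
\|Gs\|^2\le\frac4{|E|}\sum_v\mu_{v,b(v)}(s)\le4\val.
\end{equation}
For the last step, keep the labels $b(v)$ fixed. The sum is then linear in $s$ with nonnegative coefficients. Its maximum over $\Pi$ is attained at the indicator of a labeling of $L$, where it counts the satisfied edges.

Use the coordinates $y=(s/S,w)\in\R^{L\times\Sigma}\times\R^{R\times\Sigma}=:\R^D$, and put $r:=w-Gs$. The functions $\ell_i$ are
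\[
-s_{u,a},\qquad \sum_as_{u,a}-1,\qquad r_{v,b},\qquad -\sum_{v,b}r_{v,b}.
\]
There are $D+|L|+1$ of them. As functions of $y$, each has norm at most $3S^3$. They are all nonpositive exactly when $s\in\Pi$ and $w=Gs$. This set is convex and contains $0$, so \eqref{yes} gives (a).

Under the hypotheses of (b), all the functions are at most $\theta:=3S^3\varepsilon$. Then $-S\theta\le r_{v,b}\le\theta$, so $\|r\|\le S^{3/2}\theta$. Also $s=(1+2S\theta)\tilde s-\theta\mathbf 1$ for some $\tilde s\in\Pi$, where $\mathbf 1$ is the all-ones vector. We have $\|\tilde s\|\le\sqrt S$, $\|\mathbf 1\|\le\sqrt S$ and $\|G\mathbf 1\|\le2S^{3/2}$. By \eqref{no},
\[
\|y\|\le(1+2S\theta)\big(S^{-1/2}+2\eta\big)+4S^{3/2}\theta\le3\eta+10S^{3/2}\theta\le3\eta+S^{-1/2}\le4\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
It suffices to treat $\Gap((1-6\eta)\kappa_n)$ for rational $0<\eta<1/6$. Let $\delta$ and $k_0$ be given by Lemma \ref{construct}. By Lemma \ref{upper}(b), $\kappa_n=O(\sqrt{\log n/n})$. Hence $\kappa_n\le n^{-5/11}/30$ for all $n$ beyond a constant $n_0$.

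Given a game, put $S:=\max\{|E||\Sigma|,\lceil\eta^{-2}\rceil\}$. Let $n$ be the least integer such that
\[
n\ge\max\{S^{11},n_0\},\qquad k(n)\ge\max\{k_0,(|L|+1)/\delta\}.
\]
Then $\kappa_n\le S^{-5}/30$. Let $d=n+1$ and $k=k(n)$, take $D$ from Lemma \ref{gadget}, and put $d':=d-D\ge d/2$. Write $y=(y',y'')\in\R^D\times\R^{d'}$.

Take the functions of Lemma \ref{gadget} in the variable $y'$. Add the functions $\ip u{y''}$, where $u$ runs over the nonzero members of the family $U$ of Lemma \ref{construct}. The total number is at most
\[
D+|L|+1+d'+(1-\delta)k\le d+k=m+1.
\]
Repeat a function to reach exactly $m+1$, and let $F$ be the corresponding scalar system \eqref{dict}.

If $\val=1$, then all functions are nonpositive at a unit vector $(y',0)$. This vector is not the pole, so $F$ is feasible.

Let $\val\le\eta^2$, and suppose that a unit vector $y$ satisfies $\ell_i(y)\le\varepsilon\|\ell_i\|$ for all $i$, where $0\le\varepsilon\le\kappa_n$. By Lemma \ref{gadget}(b), $\|y'\|\le4\eta$, so $\|y''\|\ge1-4\eta$. Therefore
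\[
\varepsilon\ge\max_{u\in U}\ip u{y''}\ge\cm(U)\|y''\|\ge(1-5\eta)\kappa_n.
\]
By \eqref{betasphere}, $\beta(F)>(1-6\eta)\kappa_n$.

The construction takes time polynomial in $n$. If $k(n)\ge n^{\Omega(1)}$, then $n$ is polynomial in $S$, and Theorem \ref{games}(a) gives NP-hardness. If $k$ is merely unbounded, then $n\le S^{11}+g(|L|)$ for a computable $g$, because $k$ is computable and nondecreasing. Under ETH, a polynomial-time algorithm would contradict Theorem \ref{games}(b).
\end{proof}

\begin{remark}
The backward error of a given point can be approximated in polynomial time, so the lower bound also applies to finding points. If $n^{\Omega(1)}\le k(n)=o(n)$, then by \eqref{values} the factor $1+\eta$ in Corollary \ref{algorithm} cannot be replaced by $1-\eta$ unless $\mathrm{NP}\subset\mathrm{BPP}$.
\end{remark}

\section{Quadratic matrix programs with one constraint too many}\label{sec:block}

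We first show that, for $m\le2n+1$, the error of the S-procedure on block systems is no larger than on scalar systems. The proof is a rank reduction in the style of \cite{Pat,BeckQMP}.

\begin{theorem}\label{Sblock}
Theorem \ref{Slemma} holds for block systems of order $n$ with $m\le2n+1$.
\end{theorem}

\begin{proof}
Suppose there is no certificate. By separation, some convex combination $\sum_jt_jF(X_j)$ is negative in every component. With $X:=\sum_jt_jX_j$ and $W:=\sum_jt_j(X_j-X)(X_j-X)^T$, this reads
\begin{equation}\label{relaxed}
f_i(X)+\tr(A_iW)<0\quad(i=0,\dots,m),\qquad W\succeq0.
\end{equation}
Choose a solution $(X,W)$ of \eqref{relaxed} with $W$ of least rank.

Suppose that this rank is at least $2$. Let $V\in\R^{p\times2}$ have orthonormal columns in the range of $W$. For $\Xi\in\R^{2\times n}$ and a symmetric $2\times2$ matrix $\Delta$, put
\[
X_t:=X+tV\Xi,\qquad W_t:=W+tV\Delta V^T-t^2V\Xi\Xi^TV^T.
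\]
Each $f_i(X_t)+\tr(A_iW_t)$ is affine in $t$, with slope linear in $(\Xi,\Delta)$. Since $2n+3>m+1$, some nonzero $(\Xi,\Delta)$ makes every slope vanish. The range of $W_t$ lies in that of $W$, on which $W$ is positive definite. Also $W_t\not\succeq0$ for some real $t$. At an intermediate value of $t$, the matrix $W_t$ is positive semidefinite of smaller rank, a contradiction.

Thus $W=\sigma^2vv^T$ with $\|v\|=1$ and $\sigma\ge0$. Write $X=X_0+v\xi^T$ with $v^TX_0=0$, and put $\tau:=(1+\|X_0\|^2)^{1/2}$. The functions
\[
g_i(x):=\tau^{-2}f_i(X_0+\tau vx^T),\qquad x\in\R^n,
\]
are scalar. Since $1+\|X_0+\tau vx^T\|^2=\tau^2(1+\|x\|^2)$, we have $\|g_i\|\le\|f_i\|$. By \eqref{relaxed}, the average of $g_i$ over the two points $(\xi\pm\sigma e_1)/\tau$ is negative. So the $g_i$ are nonzero and have no certificate. Theorem \ref{Slemma} gives $x$ with $\beta_F(X_0+\tau vx^T)<\kappa(n+1,m-n)$. Sharpness follows from the case $p=1$.
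\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
\emph{The algorithm.} Let $H_i$ be the symmetric coefficient matrix of $f_i$. Choose rationals $h_i$ with $\|f_i\|/2\le h_i\le\|f_i\|$, and let
\[
\lambda^*:=\max\Big\{\lambda_{\min}\Big(\sum_i\gamma_iH_i/h_i\Big):\ \gamma\ge0,\ \sum_i\gamma_i=1\Big\}.
\]
If $F$ is feasible, then $\lambda^*\le0$. Put $\delta:=\eta/(2d)$. If $\lambda^*<\delta$, then the block functions $f_i-\delta h_i(1+\|X\|^2)$ have no certificate, and their norms are at most $(1+\delta)\|f_i\|$. By Theorem \ref{Sblock} and $1/d\le\kappa_n\le1$,
\[
\beta(F)\le\delta+(1+\delta)\kappa_n\le(1+\eta)\kappa_n.
\]
So it suffices to compute $\lambda^*$ within $\delta/3$. This is the maximization of a concave Lipschitz function over a simplex, and takes polynomial time.

\smallskip
\emph{A family of systems.} If $k$ is unbounded, hardness follows from part (ii). Assume therefore that $k$ is eventually constant, and let $\eta$ be rational. For large $n$, \eqref{simplices} and Lemma \ref{upper}(a) let us compute a rational family $U=(u_0,\dots,u_m)$ in the unit ball of $\R^d$ and a rational $c$ with
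\[
(1-\eta)\kappa_n\le c\le\cm(U)\le\tfrac14.
\]
Let $Q:\R^p\to\R^D$ be a homogeneous quadratic map with $D\le n$, and regard $\R^D$ as the first $D$ coordinates of $\R^n\subset\R^d$. Put $\|Q\|:=\max_{\|z\|=1}\|Q(z)\|$. For $Z\in\R^{p\times n}$ let $\widehat Q(Z):=\sum_{j=1}^nQ(Ze_j)$. Then $\|\widehat Q(Z)\|\le\|Q\|\|Z\|^2$.

For parameters $M>0$ and $0<\zeta<1$, and with $w:=1+\|x\|^2=\|Y(x)\|$, define
\begin{equation}\label{hardblock}
f_i(x,Z):=\ip{u_i}{Y(x)-\widehat Q(Z)}+\zeta c\,\big(M\|Z\|^2-w\big),\qquad i=0,\dots,m.
\end{equation}
This is a block system of order $n$ in the matrix whose rows are $x^T$ and the rows of $Z$. At every point,
\begin{equation}\label{lower}
\max_if_i\ge c\max\{0,\,w-\|Q\|\|Z\|^2\}+\zeta c\,\big(M\|Z\|^2-w\big).
\end{equation}
If $\|Q\|\ge M$, the system is feasible. Indeed, take $z$ with $\|Q(z)\|=2$ and $M\|z\|^2\le2$, and put $x=Q(z)/2$ and $Z=ze_1^T$. Then $w=2$ and $Y(x)=\widehat Q(Z)$.

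\smallskip
\emph{Hardness of the gap problem.} Take $\zeta=\eta$, $M=2/\eta$ and $Q(z)=((Az)_j^2)_{j\le D}$ for a rational $D\times p$ matrix $A$. Then $\|Q\|=\|A\|_{2\to4}^2$. Under ETH, the cases $\|Q\|\ge M$ and $\|Q\|\le\frac12$ cannot be distinguished in polynomial time. Otherwise, rescaling $A$ by powers of $2$ would give a constant-factor approximation, contrary to Theorem \ref{twofour}.

Let $\|Q\|\le\frac12$. Then $|f_i|\le(1+\eta c)w+(\frac12+2c)\|Z\|^2$, so $\|f_i\|\le1+\eta$. By \eqref{lower},
\[
\max_if_i\ge c\big((1-\eta)w+\tfrac32\|Z\|^2\big)\ge(1-\eta)c\,\big(1+\|x\|^2+\|Z\|^2\big).
\]
Hence $\beta(F)\ge(1-\eta)^2\kappa_n/(1+\eta)>(1-3\eta)\kappa_n$. Since $\eta$ is arbitrary, the claim follows.

\smallskip
\emph{NP-hardness of feasibility.} Let $k=1$. Take a graph on $p$ vertices with clique number $\omega$, and an integer $3\le t\le p$. Let $Q(z):=\lambda(z_az_b)_{ab}$, where $ab$ runs over the edges. By the Motzkin--Straus theorem \cite{MS}, $\|Q\|^2=\frac{\lambda^2}2(1-\frac1\omega)$. Choose rationals $\lambda$ and $\zeta\in(0,\frac12)$ of polynomial size with
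\[
\frac{\lambda^2}2\Big(1-\frac1t\Big)\ge1,\qquad \frac{\lambda^2}2\Big(1-\frac1{t-1}\Big)\le(1-2\zeta)^2,
\]
and let $M=1$. If $\omega\ge t$, then \eqref{hardblock} is feasible. If $\omega<t$, then $\|Q\|\le1-2\zeta$. The right side of \eqref{lower} is then positive when $\|Z\|^2>w$, and it is at least $2\zeta cw-\zeta cw>0$ when $\|Z\|^2\le w$. Thus \eqref{hardblock} is feasible if and only if $\omega\ge t$.
\end{proof}

\begin{remark}
For $k=1$, the hard instances \eqref{hardblock} satisfy the usual regularity assumptions when $f_0$ is taken as the objective. Since $c\mathbb B\subset\operatorname{conv}U$, some convex combination of the $u_i$ equals $ce_d$, and the same combination of the $f_i$ has a positive definite Hessian. Moreover, some unit vector $y$ has $\ip{u_i}y\le0$ for $i=1,\dots,m$. Taking $Z=0$ and $y(x)$ close to $y$ gives a strictly feasible point.
\end{remark}

\section{Conclusions}

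For \eqref{S} with $m>n$, the worst-case backward error of the S-procedure equals the covering constant $\kappa(n+1,m-n)$. Under Assumption \ref{growth} and ETH, this constant is also the limit of polynomial-time computation, up to a factor arbitrarily close to $1$, unless $m-n$ is bounded. For quadratic matrix programs the exception disappears: the S-lemma is exact with $n$ constraints, and with $n+1$ constraints its error is already the best possible.

Two questions are not answered here. When $(m-n)/n$ stays away from $0$ and $\infty$, we know the threshold of the decision problem, but we show that the rounding algorithm attains it only if $m-n$ divides $n+1$. Also, we do not determine the error of the S-procedure for block systems with $m>2n+1$.

\end{document}
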